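\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\xb}{{\bm{x}}}
\newcommand{\wb}{{\bm{w}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\betab}{{\bm{\beta}}}
\newcommand{\Db}{{\bm{\Delta}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Accelerated Failure Time Models with Skew-Normal Scale Mixture Errors: Nearly Parametric Rates without a Fixed Lower Bound on the Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skew-normal scale mixtures with an unspecified mixing distribution form a flexible class of errors for censored regression. Oh, Lee, Kang and Seo showed that the maximum likelihood estimator in this model is consistent when the scales have a known positive lower bound. That assumption excludes $t$, skew-$t$ and Laplace errors, and the theorem gives no rate. We prove strong consistency for every mixing distribution, given a logarithmic moment of the covariates and a follow-up condition. When follow-up is sufficient in all covariate directions, and under another logarithmic moment condition, the bound used in the maximization may tend to zero arbitrarily fast. Under polynomial moment conditions, the slopes, the location, the slant and a capped estimator of the mean intercept converge almost surely at rate $n^{-1/2}(\log n)^{3/2}$. The only exception is an exactly normal error, for which we obtain $n^{-1/6}(\log n)^{1/2}$ for the location and slant. Counterexamples show why conditions of these kinds are needed.
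\end{abstract}

\section{Introduction}

In an accelerated failure time (AFT) model, the logarithm of a possibly censored failure time is linear in the covariates. Rank methods estimate the slopes without a model for the error \citep{tsiatis,ying}. The intercept, which is needed to predict failure times, is harder to estimate because censoring can hide the right tail of the error \citep{dingnan}.

\citet{seokang} addressed this difficulty by modeling the error as a nonparametric Gaussian scale mixture. \citet{oh} allowed asymmetry by using a semiparametric skew-normal scale mixture (SSNSM). Their main result, Theorem~2, states that the maximum likelihood estimator (MLE) is consistent under three assumptions. The mixing distribution $Q$ is supported on $[\ell,\infty)$ for a fixed $\ell>0$, it satisfies $\int\log\sigma\,dQ(\sigma)<\infty$, and the log censoring time has a density whose entropy is less than $+\infty$.

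Some lower bound on the scales, which we call a \emph{floor}, must be imposed on the estimator because the likelihood is otherwise unbounded. Imposing it on the true distribution is costly, however. The mixing distributions of the $t$ and skew-$t$ laws have support $(0,\infty)$, so the theorem omits the heavy-tailed errors in the simulations of \citet{oh}. It also gives no rate. Finally, weak convergence of the estimate of $Q$ does not control its mean, which enters the intercept.

We strengthen the theorem in two ways. First, we prove strong consistency with vanishing, possibly data-dependent floors. The censoring time needs no density, the covariates may be discrete, and the parameter space is not assumed compact. If the covariates have a logarithmic moment, the true $Q$ can be arbitrary. Second, we obtain rates for all finite-dimensional parameters. These rest on a stability inequality that is uniform over all candidate mixing distributions. Its Lipschitz form holds at every error law in the model other than the normal.

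Sections 2 and 3 describe the model, earlier work and the properties of the SSNSM that we use. Section 4 states the results, and Section 5 lists what remains open. The proofs are in Appendices A--D.

\section{Accelerated failure time models}

\subsection{Model and censoring}

Let $\xb\in\mathbb R^p$, $\wb=(1,\xb^\top)^\top$, $d=p+1$ and $\bb=(b_0,\betab^\top)^\top$. Stars mark true values. The failure time satisfies
\[
\log T=\wb^\top\bb^*+\epsilon,
\]
where $\epsilon$ is independent of $(\xb,C)$ and $C\in(0,\infty]$ is the censoring time. The dependence between $C$ and $\xb$ is arbitrary. We observe $n$ independent copies $O_i$ of $O=(Z,\delta,\wb)$, where $Z=\log\min(T,C)$ and $\delta=1\{T\le C\}$. Put
\[
\zeta=\log C-\wb^\top\bb^*,\qquad \tau=\operatorname{ess\,sup}\zeta\in(-\infty,\infty].
\]
Errors larger than $\tau$ are never observed.

\subsection{Earlier asymptotic results}

\citet{oh} verify the conditions of \citet{kw}. The later consistency theorems of \citet{ohm} and \citet{ohls}, for related mixture models, retain the fixed floor and the logarithmic moment of $Q$.

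Sharper results are known for other models without censoring. \citet{tanaka} allow floors $\exp(-n^a)$, $0<a<1$, in finite location-scale mixtures. For the center of a symmetric scale mixture, \citet{vdv} proves efficiency of the MLE under regularity conditions. Nearly parametric Hellinger rates for normal mixtures go back to \citet{gvdv}. \citet{han} analyze the profile MLE of a common mean, using entropy bounds for normal scale mixtures that depend logarithmically on the range of the scales. In our setting censoring hides the right tail, and an unknown slant can imitate a shift, so a Hellinger bound does not by itself bound the parameter error. In the parametric skew-normal family this confounding produces the rate $n^{-1/6}$ at the normal law; see \citet{hallin}.

\section{Semiparametric skew normal scale mixtures}

Let $k_\lambda(u)=2\phi(u)\Phi(\lambda u)$ be the skew-normal density \citep{azzalini}. For a probability measure $Q$ on $(0,\infty)$, the scale mixture \citep{branco} has density
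\[
f_{\lambda,Q}(y)=\int s^{-1}k_\lambda(y/s)\,dQ(s),
\]
distribution function $F_{\lambda,Q}$ and survival function $S_{\lambda,Q}$. We have $f_{\lambda,Q}(y)\le1/|y|$, and $f_{\lambda,Q}\le1/\ell$ if $Q$ is supported on $[\ell,\infty)$.

The true error is $\epsilon=\sigma U$, where $\sigma\sim Q^*$, $U\sim k_{\lambda^*}$ and $(\xb,C)$ are independent. Its density and distribution function are $f_*$ and $F_*$, and $f_*(0)=E\sigma^{-1}/\sqrt{2\pi}$ may be infinite. The \emph{normal case} is the one where $\lambda^*=0$ and $Q^*$ is a point mass. We write $H_s$ for the unit mass at $s$. The letters $K$ and $c$ denote positive constants that may depend on the true model and change from line to line.

We use the polar form of the skew-normal law, which is equivalent to its expression through the function of \citet{owen}. Put $\alpha=\arctan\lambda$ and $\theta_\pm=\pi/2\pm\alpha$. Conditioning a standard bivariate normal vector on a half-plane shows that $k_\lambda$ is the density of $R\sin\Theta$. Here $P(R>r)=e^{-r^2/2}$, and $\Theta$ is independent of $R$ and uniform on $(-\theta_-,\theta_+)$. Define
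\[
L_Q(y)=\int e^{-y^2/(2s^2)}\,dQ(s),\qquad
\cA_\pm g(y)=\frac1\pi\int_0^{\theta_\pm}g(y/\sin\theta)\,d\theta .
\]
Then
\begin{equation}\label{polar}
S_{\lambda,Q}(y)=\cA_+L_Q(y),\qquad F_{\lambda,Q}(-y)=\cA_-L_Q(y),\qquad y>0,
\end{equation}
and therefore
\begin{equation}\label{deriv}
F_{\lambda,Q}(0)=\frac12-\frac\alpha\pi,\qquad
\frac{\partial}{\partial\alpha}F_{\lambda,Q}(y)=-\frac1\pi L_Q(y/\cos\alpha),\quad y\in\mathbb R.
\end{equation}
The right sides of \eqref{polar} are analytic and bounded by one on the sector $|\arg y|<\pi/4$. Hence $f_{\lambda,Q}$ is analytic on each open half-line. By Cauchy's estimate, uniformly in $(\lambda,Q)$,
\begin{equation}\label{cauchy}
|f_{\lambda,Q}(z)|\le K/|y|\qquad\text{for real }y\ne0\text{ and complex }z\text{ with }|z-y|\le|y|/2 .
\end{equation}

\section{AFT with the SSNSM error distribution}

\subsection{Identifiability and consistency}

Censored data reveal the error density only on a half-line. We therefore measure discrepancy by
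\[
D_t(\mu,\lambda,Q)=\int_{-\infty}^t|f_{\lambda,Q}(y-\mu)-f_*(y)|\,dy .
\]
The first theorem shows that this quantity controls the parameters. It has no moment assumptions.

\begin{theorem}\label{thm1}
(i) Suppose that $D_t(\mu_n,\lambda_n,Q_n)\to0$. Assume either that $Q^*$ and all $Q_n$ are supported on a common interval $[\ell,\infty)$ with $\ell>0$, or that $t>0$ and $f_*(t)<f_*(0)/2$. Then $\mu_n\to0$, $\lambda_n\to\lambda^*$ and $Q_n\to Q^*$ weakly.

(ii) Let $t>0$. For all $(\mu,\lambda)$ in a neighborhood of $(0,\lambda^*)$ and all $Q$,
\[
|\mu|+|\lambda-\lambda^*|\le
\begin{cases}
K D_t(\mu,\lambda,Q)^{1/3}&\text{in the normal case},\\
K D_t(\mu,\lambda,Q)&\text{in every other case.}
\end{cases}
\]
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

For $\gamma=(\bb,\lambda,Q)$ let
\[
p_\gamma(O)=f_{\lambda,Q}(Z-\wb^\top\bb)^\delta S_{\lambda,Q}(Z-\wb^\top\bb)^{1-\delta},\qquad
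\cL_n(\gamma)=\sum_{i=1}^n\log p_\gamma(O_i).
\]
Given a floor $\ell_n>0$, which may depend on the data, we maximize $\cL_n$ over $\bb\in\mathbb R^d$, $\lambda\in\mathbb R$ and all $Q$ on $[\ell_n,\infty)$. The supremum is finite. We call $\hat\gamma=(\hat\bb,\hat\lambda,\hat Q)$ an MLE if it lies in this set and $\cL_n(\hat\gamma)$ is within $1$ of the supremum. Our conclusions hold simultaneously for all such choices, including exact maximizers. The conditions are as follows.

\begin{itemize}
\item[(C1)] The law of $\xb$ is not concentrated on an affine hyperplane.
\item[(C2)] $\ell_n\le\bar\ell_n$ for nonrandom $\bar\ell_n$ with $P(\sigma<\bar\ell_n)\to0$.
\item[(C3)] At least one of the following holds.
\begin{itemize}
\item[(a)] $\log(1/\ell_n)=o(n)$ almost surely, and $E\log^+\min(\sigma,\|\wb\|)<\infty$.
\item[(b)] $P(\zeta\ge0)>0$, the law of $\xb$ given $\zeta\ge0$ satisfies (C1), and $E\log^+(\|\wb\|/\sigma)<\infty$.
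\end{itemize}
\item[(C4)] Either $\ell_n\ge\ell$ for a constant $\ell>0$, or $f_*(t)<f_*(0)/2$ for some $t\in(0,\tau)$.
\end{itemize}
Condition (C2) is automatic if $\bar\ell_n\to0$, and (C4) is automatic if $\tau=\infty$.

\begin{theorem}\label{thm2}
Under (C1)--(C3), $\hat\betab\to\betab^*$ almost surely. If (C4) also holds, then almost surely $\hat b_0\to b_0^*$, $\hat\lambda\to\lambda^*$ and $\hat Q\to Q^*$ weakly.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{remark}
The choice $\ell_n=\bar\ell_n=\ell$ gives Theorem 2 of \citet{oh}, with almost sure convergence and without its censoring assumption. Their condition that the support of $\xb$ contain an open set is weakened to (C1). If $E\log\|\wb\|<\infty$, then (C3a) puts no restriction on $Q^*$. Under (C3b), the floor may vanish arbitrarily fast. The reason is that a very narrow component can capture at most $d$ observations, and a hyperplane near the true one can capture equally many.
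\end{remark}

\subsection{Rates of convergence}

Put $a_n=n^{-1/2}(\log n)^{3/2}$. When $E\sigma<\infty$, the intercept of the mean of $\log T$ is $\beta_0^*=b_0^*+\sqrt{2/\pi}\,\sin\alpha^*\,E\sigma$. We estimate it by
\begin{equation}\label{intercept}
\hat\beta_0=\hat b_0+\sqrt{2/\pi}\,\sin\hat\alpha\int\min(s,1/a_n)\,d\hat Q(s).
\end{equation}
This is the estimator of \citet{oh} with a cap on the scales. For approximate maximizers the uncapped mean is uncontrolled, because moving mass $1/(4n)$ to an arbitrarily large scale lowers $\cL_n$ by less than $1/2$.

\begin{theorem}\label{thm3}
Assume (C1), (C2) with $P(\sigma<\bar\ell_n)=O(1/n)$, and $E(\sigma^\kappa+\sigma^{-\kappa}+\|\wb\|^\kappa)<\infty$ for some $\kappa>0$. Assume also either that $\log(1/\ell_n)=O(\log^3n)$ almost surely, or that (C3b) holds with $E(\|\wb\|/\sigma)<\infty$. Then the following hold almost surely.
\begin{itemize}
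\item[(i)] $\|\hat\betab-\betab^*\|=O(a_n)$.
\item[(ii)] If (C4) holds and $\tau>0$, then $|\hat b_0-b_0^*|+|\hat\lambda-\lambda^*|$ is $O(a_n^{1/3})$ in the normal case and $O(a_n)$ in every other case.
\item[(iii)] If (C4) holds and $E\sigma<\infty$, then $\hat\beta_0\to\beta_0^*$. If in addition $\tau>0$ and $E\sigma^2<\infty$, then $\hat\beta_0-\beta_0^*=O(a_n)$, including in the normal case.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

\begin{remark}
The floor $\ell_n=\exp(-\log^2n)$ is admissible for every $\kappa$. With it, all three parts apply to the normal, $t$ and skew-$t$ errors of \citet{oh}, with the covariate and censoring laws of their simulations. Part (iii) allows both the covariates and the censoring time to be bounded. Up to logarithms, the rates equal those of regular parametric models and, for the location and slant in the normal case, that of the uncensored skew-normal family.
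\end{remark}

\subsection{Role of the conditions}

\begin{theorem}\label{thm4}
(i) Let $\ell_n\to0$ be nonrandom with $\limsup n^{-1}\log(1/\ell_n)>0$. There is a model with normal errors, one binary covariate and $\tau=\infty$ in which $\hat\bb$ is inconsistent.

(ii) There is a model satisfying (C1), (C2) and (C4) with $\ell_n=1$ in which $\hat\bb$ is inconsistent. Thus the moment condition in (C3a) cannot be deleted.

(iii) For every $\lambda^*>0$ there is a $Q^*$ such that, if $\tau\le0$, neither $b_0^*$ nor $\lambda^*$ is identifiable when $Q$ is unrestricted. Thus (C4) cannot be deleted.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

Consider all models with (C1), $E\log\|\wb\|<\infty$ and $\tau=\infty$. By Theorems \ref{thm2} and \ref{thm4}(i), a nonrandom floor makes $\hat\gamma$ consistent in every one of them if and only if $\ell_n\to0$ and $\log(1/\ell_n)=o(n)$. The first requirement is necessary because $\hat Q$ must be able to approach every $Q^*$.

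\section{Discussion}

The SSNSM likelihood estimates its finite-dimensional parameters at nearly parametric rates without a known lower bound on the scale. Several questions remain. We have not removed the logarithmic factors or derived a limit distribution. With vanishing floors, our identifiability result does not cover $\tau>0$ when follow-up ends before the density falls below half its value at zero. We have not decided whether the cap in \eqref{intercept} can be dropped for exact maximizers. The theorems also concern global maximization, which an alternating algorithm need not achieve.

\section*{Appendix A: Proof of Theorem \ref{thm1}}

\subsection*{Part (i)}

Since $f_{\lambda_n,Q_n}(y-\mu_n)\le1/|y-\mu_n|$ and $f_*>0$, the sequence $\mu_n$ is bounded. Take a subsequence along which $\mu_n\to\mu$, $\alpha_n\to\alpha\in[-\pi/2,\pi/2]$ and $Q_n\to Q$ weakly on $[0,\infty]$. Put $\lambda=\tan\alpha$, and let $k_{\pm\infty}$ be the half-normal densities. For $y\neq0$ the kernel $s^{-1}k_\lambda(y/s)$ is jointly continuous in $(y,\alpha,s)$, with value zero at $s=0,\infty$. The densities therefore converge locally uniformly off zero to
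\[
f(y)=\int_{(0,\infty)}s^{-1}k_\lambda(y/s)\,dQ(s).
\]
This function is analytic off zero, and
\begin{equation}\label{agree}
f(y-\mu)=f_*(y),\qquad y<t,\quad y\notin\{0,\mu\}.
\end{equation}
As $f_*>0$, we have $\alpha<\pi/2$. Taking limits in \eqref{polar} gives $F_*(y)\ge Q(\{\infty\})\theta_-/\pi$ for all $y<\min(t,\mu)$. Hence $Q(\{\infty\})=0$.

We next extend \eqref{agree} to almost every real $y$. Under the first alternative, $Q$ is a probability measure on $[\ell,\infty)$ and $f_*$ is entire. If $\lambda=-\infty$, analytic continuation gives \eqref{agree} on $(-\infty,\mu)$, so $F_*(\mu)=1$, which is false. Thus $\lambda$ is finite, $f$ is entire, and the extension follows.

Under the second alternative, we use the inequality $f(r)\le2f(r')$ for $r<r'<0$. It holds because, on the negative axis, $k_\lambda$ is increasing if $\lambda\ge0$ and lies between $\phi$ and $2\phi$ if $\lambda<0$. If $\mu\ge t$, it gives $f_*(y)\le2f_*(y')$ for $0<y<y'<t$. Fatou's lemma then gives $f_*(0)\le2f_*(t)$, contrary to assumption. So $\mu<t$, and analytic continuation on $(\max(0,\mu),\infty)$ gives the extension.

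It follows that $f$ is a positive probability density. Hence $Q((0,\infty))=1$ and $\lambda$ is finite. The characteristic functions $\psi,\psi_*$ of $f,f_*$ satisfy $e^{i\mu u}\psi(u)=\psi_*(u)$. Since the even part of $k_\lambda$ is $\phi$,
\[
\operatorname{Re}\psi(u)=\int e^{-u^2s^2/2}\,dQ(s)>0,
\]
and likewise for $\psi_*$. If $\mu\ne0$, the choice $u=\pi/\mu$ gives a contradiction. Thus $\mu=0$. Uniqueness of Laplace transforms gives $Q=Q^*$, and \eqref{deriv} gives $\lambda=\lambda^*$.

\subsection*{Part (ii)}

By \eqref{polar}, the two halves of the error law obey a linear relation that does not involve $Q$. The next lemma shows that this relation survives a limit taken only on the observable range.

\begin{lemma}\label{reflect}
Let $\lambda_n\to\lambda^*$, $s_n>0$ and $g_n=(F_{\lambda_n,Q_n}-F_{\lambda_n,Q_n'})/s_n$. Suppose that, for some $t'>0$, the $g_n$ are uniformly bounded on $(-\infty,t']$ and converge at its nonzero points to $g$. Suppose that $g$ is bounded and analytic on the sectors $|\arg(\pm y)|<\pi/8$. Then, with the operators evaluated at $\alpha^*$,
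\[
(\cA_-g)(y)+(\cA_+g)(-y)=0\qquad\text{for all }y>0 .
\]
In particular, $g$ cannot have one strict sign throughout $\mathbb R\setminus\{0\}$.
\end{lemma}

\begin{proof}
In the variable $v=\log|y|$, the operator $\cA_\pm$ is convolution with the image $\omega_\pm$ of $d\theta/\pi$ on $(0,\theta_\pm)$ under $\theta\mapsto\log\sin\theta$. Write $\mathcal F$ for the Fourier transform. The functions $\mathcal F\omega_\pm$ and their first derivatives are uniformly bounded and depend continuously on $\alpha$.

After reflection and translation, $\pi\omega_-$ has a density $j$ on $(0,\infty)$ given by
\[
e^uj(u)=
\begin{cases}
\cos\alpha\,(1-e^{-2u}\cos^2\alpha)^{-1/2},&\alpha\ge0,\\
(1+1\{e^{-u}>\cos\alpha\})(1-e^{-2u})^{-1/2},&\alpha<0 .
\end{cases}
\]
Both expressions are nonincreasing and at least $\cos\alpha$. Thus $-dj(u)\ge\cos\alpha\,e^{-u}du$. For $s>0$, integration by parts gives
\[
\pi|\mathcal F\omega_-(s)|\ge\int_0^\infty j(u)\sin(su)\,du
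=\frac1s\int_0^\infty(1-\cos su)\{-dj(u)\}\ge\frac{s\cos\alpha}{1+s^2}.
\]
Also $\mathcal F\omega_-(0)=\theta_-/\pi$. Hence $|\mathcal F\omega_-(s)|\ge c/(1+|s|)$ for all real $s$ and all $\alpha$ near $\alpha^*$.

For $\chi\in C_c^\infty(\mathbb R)$, define $\chi_\alpha$ by $\mathcal F\chi_\alpha=\mathcal F\chi\cdot\mathcal F\omega_+/\mathcal F\omega_-$. By dominated convergence, this transform and its derivative are continuous in $\alpha$ as elements of $L^2$. So $\chi_\alpha$ is continuous in $\alpha$ as an element of $L^1$.

Write $g^\pm(v)=g(\pm e^v)$, and similarly for $g_n$. Since $\chi_\alpha*\omega_-=\chi*\omega_+$, formula \eqref{polar} gives $\chi*g_n^++\chi_{\alpha_n}*g_n^-=0$. At sufficiently negative $v$, this identity involves only values of $g_n$ on $(-\infty,t']$. Bounded convergence therefore yields
\[
\chi*g^++\chi_{\alpha^*}*g^-=0
\]
at those $v$. The left side is analytic on $|\operatorname{Im}v|<\pi/8$, so it vanishes for every real $v$. Convolving with $\omega_-$ gives $\chi*(\omega_-*g^++\omega_+*g^-)=0$. As $\chi$ is arbitrary, the lemma follows.
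\end{proof}

\emph{The non-normal case.} Suppose the inequality fails. Then there are $(\mu_n,\alpha_n)\to(0,\alpha^*)$ and $Q_n$ with $D_t(\mu_n,\lambda_n,Q_n)=o(s_n)$, where $s_n=|\mu_n|+|\alpha_n-\alpha^*|>0$. Thus
\begin{equation}\label{close}
F_{\lambda_n,Q_n}(y)=F_*(y+\mu_n)+o(s_n)\quad\text{uniformly in }y\le t/2 .
\end{equation}
At $y=0$ this reads
\begin{equation}\label{zero}
F_*(\mu_n)-F_*(0)=-(\alpha_n-\alpha^*)/\pi+o(s_n).
\end{equation}
Pass to a subsequence with $(\mu_n,\alpha_n-\alpha^*)/s_n\to(\dot\mu,\dot\alpha)\ne(0,0)$. Since $k_{\lambda^*}$ is at most one and is bounded away from zero on $[-1,1]$,
\begin{equation}\label{modulus}
\sup_y|F_*(y+\mu_n)-F_*(y)|\le E\min(1,|\mu_n|/\sigma)\le K|F_*(\mu_n)-F_*(0)|=O(s_n).
\end{equation}
Take $Q_n'=Q^*$ in Lemma \ref{reflect}. By \eqref{deriv}, \eqref{close} and \eqref{modulus}, the $g_n$ are uniformly bounded on $(-\infty,t/2]$ and converge at its nonzero points to
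\[
g(y)=\dot\mu f_*(y)+\frac{\dot\alpha}{\pi}G(y),\qquad G(y)=L_{Q^*}(y/\cos\alpha^*).
\]
If $E\sigma^{-1}=\infty$, then \eqref{modulus} forces $\dot\mu=0$. So $g$ has one strict sign, contradicting the lemma.

If $E\sigma^{-1}<\infty$, then $f_*$ is continuous, and \eqref{zero} gives $\dot\alpha=-\pi\dot\mu f_*(0)$ and $\dot\mu\ne0$. The entire function $k_{\lambda^*}$ is bounded on the two sectors by \eqref{cauchy}, and hence so is $f_*$. The lemma now gives
\[
(\cA_-f_*)(y)+(\cA_+f_*)(-y)=f_*(0)\{\cA_-G(y)+\cA_+G(y)\},\qquad y>0 .
\]
Integrate over $y>0$ by Tonelli's theorem. The operator $\cA_\pm$ multiplies an integral over a half-line by $(1\pm\sin\alpha^*)/\pi$. The two halves of $f_*$ have masses $\theta_\pm/\pi$, and $\int_0^\infty G=\sqrt{\pi/2}\,\cos\alpha^*\,E\sigma$. We obtain
\begin{equation}\label{key}
1-\frac2\pi\alpha^*\sin\alpha^*=\cos\alpha^*\;E\sigma\;E\sigma^{-1}.
\end{equation}
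For $0<|\alpha^*|<\pi/2$, convexity gives $\tan(|\alpha^*|/2)<2|\alpha^*|/\pi$, so the left side of \eqref{key} is less than $\cos\alpha^*$. But $E\sigma\,E\sigma^{-1}\ge1$, with equality only for a point mass. Thus \eqref{key} forces the normal case, a contradiction.

\emph{The normal case.} Rescale so that $f_*=\phi$. If the inequality fails, we obtain \eqref{close} and \eqref{zero} with $s_n=(|\mu_n|+|\alpha_n|)^3$. By \eqref{zero}, $s_n$ is of exact order $|\alpha_n|^3$. Choose a point mass $Q_n'$ so that $f_{\lambda_n,Q_n'}$ has variance one, and let $m_n=O(|\alpha_n|)$ be the mean of this density.

A skew-normal variable has the law of $N_1\cos\alpha+|N_2|\sin\alpha$, with $N_1,N_2$ independent standard normal. Condition on $N_2$, expand $\Phi$ to third order, and compare with the expansion in which $|N_2|$ is replaced by a normal variable with the same mean and variance. This gives, uniformly in $y$,
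\[
F_{\lambda_n,Q_n'}(y)=\Phi(y-m_n)-c_3\alpha_n^3(y^2-1)\phi(y)+O(\alpha_n^4),
\]
where $6c_3=\sqrt{2/\pi}\,(4/\pi-1)>0$ is the third central moment of $|N_2|$. By \eqref{deriv}, $F_{\lambda_n,Q_n}$ and $F_{\lambda_n,Q_n'}$ agree at zero. Hence $\mu_n+m_n=c_3\alpha_n^3+o(s_n)$, and \eqref{close} gives
\[
F_{\lambda_n,Q_n}(y)-F_{\lambda_n,Q_n'}(y)=c_3\alpha_n^3y^2\phi(y)+o(s_n)
\]
uniformly in $y\le t/2$. Along a subsequence, $g_n$ converges to a nonzero multiple of $y^2\phi(y)$. This contradicts Lemma \ref{reflect}. \qed

\section*{Appendix B: Proof of Theorem \ref{thm2}}

Write $\Db=\bb-\bb^*$, $r_i(\bb)=Z_i-\wb_i^\top\bb$ and $p_*=p_{\gamma^*}$. ``Eventually'' means almost surely for all large $n$. Each $p_\gamma$ is a probability density with respect to the measure $\nu$ defined by
\[
\int g\,d\nu=E\Big[\int_{-\infty}^{\log C}g(z,1,\wb)\,dz+g(\log C,0,\wb)1\{C<\infty\}\Big].
\]

Fix $A\ge1$ and an alternative of (C3) that holds. Set $\rho_n=0$ in case (a) and $\rho_n=n^{-1}\log^2n$ in case (b). Put $q_i=\rho_n\|\wb_i\|/\sigma_i$. Call the index $i$ \emph{regular} if
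\[
\max(\bar\ell_n,n^{-A})\le\sigma_i\le n^A,\qquad\|\wb_i\|\le n^A,\qquad q_i\le1 .
\]
Let $\cR$ be the set of regular indices and $\eta=P(1\notin\cR)+1/n$. By (C2), $\eta\to0$ and $\bar\ell_n$ is bounded. Let $p_{\cR}\le p_*$ be the subprobability density of $O_1$ on the event $\{1\in\cR\}$. It is obtained by restricting the integral over $Q^*$ to the scales that are regular for the given $\wb$. Define
\begin{align*}
M_n&=\max_{i\le n}\log\{1+\min(\sigma_i,\|\wb_i\|)+\rho_n\|\wb_i\|\},\\
V_n&=\begin{cases}\log^+(1/\ell_n)&\text{in case (a)},\\ nE\log(1+q_1)+\sum_{i\le n}\log(1+q_i)&\text{in case (b)},\end{cases}\\
W_n&=\log^3n+n\eta\log(1/\eta)+M_n+V_n .
\end{align*}
Then $W_n=o(n)$ almost surely. For $M_n$, use that the maximum of $n$ independent copies of an integrable variable is $o(n)$; in case (b), independence of $\sigma$ and $\wb$ gives $E\log\|\wb\|<\infty$. For $V_n$ in case (b), apply the strong law with a fixed $\rho$ in place of $\rho_n$ and then let $\rho\downarrow0$.

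A \emph{window} is a pair $(t,B)$, where $t$ is real and $B$ is an event of positive probability determined by $(\wb,\zeta)$. We require that, on $B$, $\|\wb\|$ is bounded and $\zeta-t$ is at least a positive constant. Every $t<\tau$ belongs to a window. For a fixed window put
\[
h^2(\gamma)=E\Big[1_B\int_{-\infty}^t\big\{f_{\lambda,Q}(y-\wb^\top\Db)^{1/2}-f_*(y)^{1/2}\big\}^2dy\Big].
\]

\begin{lemma}\label{basic}
Under (C1)--(C3), eventually every MLE satisfies $h^2(\hat\gamma)\le KW_n/n$.
\end{lemma}

\begin{proof}
We repeatedly apply the Borel--Cantelli lemma to events of probability $O(n^{-2})$. For instance, eventually $n^{-3}\le|U_i|\le n$ for all $i\le n$. If, for each $n$, the variables $\xi_1,\dots,\xi_n$ are independent with $Ee^{\xi_i}\le1+u$, Markov's inequality shows that eventually
\begin{equation}\label{markov}
\textstyle\sum_i\xi_i\le nu+2\log n .
\end{equation}
Since $U_i$ is independent of regularity, this gives
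\begin{equation}\label{irreg}
\textstyle\sum_{i\notin\cR}\{1+\log(1+|U_i|)\}\le K(n\eta+\log n).
\end{equation}

\emph{Step 1: small residuals.} Put $u_i(\bb)=|U_i-\wb_i^\top\Db/\sigma_i|$, so that $|r_i(\bb)|=\sigma_iu_i(\bb)$ for uncensored $i$. Condition on all $(\sigma_i,\wb_i)$. For any given $m>d$ indices,
\begin{equation}\label{ball}
P\{\text{some }\bb\text{ has }u_i(\bb)<u\text{ at all }m\text{ indices}\}\le\{2(d+1)u\}^{m-d}.
\end{equation}
To see this, choose among the $m$ vectors $\wb_i/\sigma_i$ a basis of their span with maximal volume. By Cramer's rule, each remaining vector is a combination of the basis with coefficients $|c_{ji}|\le1$. The event implies $|U_j-\sum_ic_{ji}U_i|\le(d+1)u$ for at least $m-d$ indices $j$ outside the basis. Given the $U_i$ of the basis, these $U_j$ are independent with density at most one. This proves \eqref{ball}.

Taking $m=d+1$ shows that eventually, for every $\bb$, the set
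\[
I(\bb)=\{i\le n:u_i(\bb)<n^{-d-3}\}
\]
has at most $d$ elements. Next let $N_0=n-|\cR|$. For $d<m\le N_0$, define $t_m$ by $\binom{N_0}{m}\{2(d+1)t_m\}^{m-d}=n^{-3}$. By \eqref{ball}, eventually the $m$th smallest $u_i(\bb)$ with $i\notin\cR$ is at least $t_m$, for all such $m$ and all $\bb$. Moreover,
\[
\log(1/t_m)\le K+\frac{3\log n}{m-d}+(d+1)\log(eN_0/m).
\]
Sum over $m$, and bound the $d$ smallest values by the definition of $I(\bb)$. With \eqref{irreg}, we get
\begin{equation}\label{logsum}
\sup_\bb\sum_{i\notin\cR\cup I(\bb)}\log^+\frac1{u_i(\bb)}\le K(N_0+\log^2n)\le K(n\eta+\log^2n).
\end{equation}

\emph{Step 2: a competitor.} In case (a), let $J=\emptyset$ and $\bb^\circ=\bb^*$. In case (b), take $d$ linearly independent points in the support of $\wb$ given $\zeta\ge0$. Surround them by balls so small that all matrices with one row from each ball have uniformly bounded inverses. Choose $0<s_1<s_2$ with $Q^*([s_1,s_2])>0$. For each ball, the event
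\[
\{\wb\text{ lies in the ball},\ \zeta\ge0,\ s_1\le\sigma\le s_2,\ -c\rho_n\le\epsilon\le0\}
\]
has probability at least a constant times $\rho_n$, and it implies $\delta=1$. Eventually each of these $d$ events occurs in the sample. Let $J$ contain one index for each, and let $\bb^\circ$ solve $r_j(\bb^\circ)=0$, $j\in J$. If $c$ is small enough, $\|\bb^\circ-\bb^*\|\le\rho_n$.

Comparing an MLE with a mixture of itself and the truth is a device of \citet{pfanzagl}. Here we first dilate $\hat Q$, to allow for the change of location and slant. Let $Q_1$ be the law of $\max(\sigma,\ell_n)$ for the given value of $\ell_n$. Let $Q_2$ be the law of $\sigma'V$, where $\sigma'\sim(\hat Q+H_{1+\ell_n})/2$ and $V$ is independent with density $v^{-2}$ on $[1,\infty)$. Put $\bar s=\ell_n+\max_i|r_i(\bb^\circ)|$. The point
\[
\gamma^\circ=\big(\bb^\circ,\ \lambda^*,\ (1-3\eta)Q_1+\eta Q_2+\eta H_{\ell_n}+\eta H_{\bar s}\big)
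\]
respects the floor. Write $\hat p_i,\hat r_i$ and $p_i^\circ,r_i^\circ$ for the likelihood factors and residuals at $\hat\gamma$ and $\gamma^\circ$. Then $\sum_i\log(\hat p_i/p_i^\circ)\ge-1$.

For censored $i$ we have $\hat p_i\le1$, and the atom at $\bar s$ gives $p_i^\circ\ge c\eta$. For uncensored $i$ we use that the density of $VU$ satisfies
\[
\int_1^\infty v^{-3}k_{\lambda^*}(u/v)\,dv\ge c(1+|u|)^{-2},
\]
whereas $k_\lambda(u)\le K(1+|u|)^{-2}$ for every $\lambda$. Since $(s+|r_i^\circ|)/(s+|\hat r_i|)\le1+|r_i^\circ/\hat r_i|$ for $s>0$, the component $Q_2$ gives
\begin{equation}\label{dom}
p_i^\circ\ge c\eta\,\hat p_i(1+|r_i^\circ/\hat r_i|)^{-2}\quad(\hat r_i\ne0),\qquad
p_i^\circ\ge c\eta(1+|r_i^\circ|)^{-2}.
\end{equation}
Put $I=I(\hat\bb)$ and split the indices into three groups.

First let $i\notin\cR\cup I\cup J$. If $i$ is uncensored, then $|r_i^\circ|\le\sigma_i(|U_i|+q_i)$. Whether or not it is censored,
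\[
\log(\hat p_i/p_i^\circ)\le\log(K/\eta)+2\log(1+|U_i|)+2\log(1+q_i)+2\log^+\{1/u_i(\hat\bb)\}.
\]
By \eqref{irreg} and \eqref{logsum}, these terms sum to at most $KW_n$.

Second, consider $I\cup J$. On $I$ we have $\hat p_i\le\max(1,1/\ell_n)$, and on $J\setminus I$ we have $\hat p_i\le n^{d+3}/s_1$. On $J$, the atom at $\ell_n$ gives $p_i^\circ\ge c\eta/\ell_n$. For $i\in I$, the inequality $u_i(\hat\bb)\le|U_i|/2$ implies
\[
|\epsilon_i|\le\min(n\sigma_i,\,2\|\wb_i\|\|\hat\Db\|).
\]
For uncensored $i$ we also have $|r_i^\circ|\le|\epsilon_i|+\rho_n\|\wb_i\|$. So \eqref{dom} and the censored bound give $-\log p_i^\circ\le K(\log n+M_n+\log^+\|\hat\Db\|)$ on $I\setminus J$. Altogether,
\[
\sum_{i\in I\cup J}\log(\hat p_i/p_i^\circ)\le(d-|J|)\log^+(1/\ell_n)+K(\log n+M_n+\log^+\|\hat\Db\|).
\]
In case (b) we have $|J|=d$, so the floor cancels.

Third, let $i\in\cR\setminus(I\cup J)$. Retain only the regular scales in $Q_1$. For every $\bb$, replacing $\bb^*$ by $\bb$ in $p_{\cR}(O_i)$ multiplies it by
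\[
E\big[k_{\lambda^*}(U_i-\wb_i^\top\Db/\sigma_i)/k_{\lambda^*}(U_i)\ \big|\ O_i,\ i\in\cR\big].
\]
Now $|(\log k_{\lambda^*})'(u)|\le K(1+|u|)$ and $q_i\le1$. By Jensen's inequality, this factor is at least $e^{-\xi_i}$ simultaneously for all $\|\Db\|\le\rho_n$, where
\[
\xi_i=1\{i\in\cR\}\,E[Kq_i(1+|U_i|)\mid O_i,\ i\in\cR].
\]
Hence $p_i^\circ\ge(1-3\eta)e^{-\xi_i}p_{\cR}(O_i)$. Jensen's inequality also gives $Ee^{\xi_i}\le1+KE\min(q_1,1)$. By \eqref{markov}, $\sum_i\xi_i\le KW_n$.

Define
\[
\Lambda(\gamma)=\sum_{i\in\cR\setminus(I(\bb)\cup J)}\log\frac{p_\gamma(O_i)}{p_{\cR}(O_i)} .
\]
The bounds for the three groups show that eventually
\begin{equation}\label{lower}
\Lambda(\hat\gamma)\ge-K(W_n+\log^+\|\hat\Db\|).
\end{equation}

\emph{Step 3: a polynomial bound on $\hat\Db$.} The set $\{\delta=0\}\cup\{|z-\wb^\top\bb^*|\le n^{A+1}\}$ has $\nu$-measure at most $3n^{A+1}$. It contains every regular observation with $|U_i|\le n$. Thus eventually
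\begin{equation}\label{pmin}
p_{\cR}(O_i)\ge n^{-A-4}\quad\text{for all }i\in\cR .
\end{equation}
Every numerator in $\Lambda(\gamma)$ is at most $n^{A+d+3}$.

By (C1), there are $d$ balls of positive probability such that, for each $\Db$, the bound $|\wb^\top\Db|\ge c\|\Db\|$ holds throughout one of them. Since $f_*>0$ and $\zeta>-\infty$, each ball eventually contains the covariates of at least $cn$ regular uncensored observations with $|\epsilon_i|\le K$. For large $\|\Db\|$, the observations in one of the balls have $p_\gamma(O_i)\le K/\|\Db\|$. Therefore, for all $\gamma$,
\[
\Lambda(\gamma)\le Kn\log n-cn\log^+\|\Db\| .
\]
Together with \eqref{lower} and $W_n=o(n)$, this gives $\|\hat\Db\|\le n^{A'}$ eventually, for a constant $A'\ge1$.

\emph{Step 4: an upper bound on $\Lambda$.} We follow the bracketing method of \citet{wong}, after removing the part of the density near zero. Put $\kappa_n=n^{-A-d-3}$ and $N=n^{A+A'+2}$. For $\gamma$ with $\|\Db\|\le n^{A'}$, write $f=f_{\lambda,Q}$ and define
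\begin{gather*}
\bar f(r)=f(r)1\{\kappa_n\le|r|\le N\},\qquad m_0=\int_{-\kappa_n}^{\kappa_n}f,\qquad m_1=\int_{-\infty}^{-N}f,\\
\Omega(r)=m_0\min\{1,n(r-\kappa_n)^+\}+m_1\min\{1,n(r+N)^+\},\\
\bar S(r)=1-\int_{-\infty}^r\bar f-\Omega(r),\qquad
\bar p_\gamma=1\{\|\wb\|\le n^A\}\,\bar f(z-\wb^\top\bb)^\delta\,\bar S(z-\wb^\top\bb)^{1-\delta}.
\end{gather*}
Then $\bar S\ge S_{\lambda,Q}$, so $p_\gamma(O_i)\le\bar p_\gamma(O_i)$ for $i\in\cR\setminus I(\bb)$. Given $(\wb,\zeta)$, the total mass of $\bar p_\gamma$ is at most $1-\Omega(\zeta-\wb^\top\Db)$.

On $B$, for large $n$, we have $\zeta\ge t+2/n$ and $|t-\wb^\top\Db|\le N-1$. It follows that
\[
\int_{-\infty}^{t-\wb^\top\Db}(f-\bar f)\le\Omega(\zeta-\wb^\top\Db).
\]
Also $(\sqrt f-v)^2\le(\sqrt{\bar f}-v)^2+f-\bar f$ for every $v\ge0$. Hence
\begin{equation}\label{affinity}
h^2(\gamma)\le\int(\sqrt{\bar p_\gamma}-\sqrt{p_*})^2d\nu+1-\int\bar p_\gamma\,d\nu=2-2\int\sqrt{\bar p_\gamma p_*}\,d\nu .
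\end{equation}

Cover $\{\kappa_n\le|r|\le N\}$ by $O(\log n)$ intervals $|r-y|\le|y|/4$ with $|y|\ge\kappa_n$, and fix a large constant $D$. By \eqref{cauchy}, on each interval $f$ is within $n^{-D}$ of a Taylor polynomial of degree $O(\log n)$ in $2(r-y)/|y|$. The coefficients are bounded by $K/\kappa_n$. Round these coefficients, $m_0$, $m_1$ and the coordinates of $\Db$ to multiples of $n^{-D}$. This divides the parameter set into at most $\exp(K\log^3n)$ cells.

The function $\bar S$ has Lipschitz constant at most $1/\kappa_n+2n$, and $|f'(r)|\le K/\kappa_n^2$ for $|r|\ge\kappa_n$. So there is a $D_0$, not depending on $D$, with the following property for large $n$. Within a cell, the functions $\bar p_\gamma$ differ from a fixed representative by at most $n^{D_0-D}$, except when $\delta=1$ and $z$ lies in one of four intervals of length $n^{D_0-D}$ around the truncation points. On those intervals they are bounded by $1/\kappa_n$. For $\delta=1$ and given $\wb$, they all vanish outside an interval of length $3N$.

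Take $D$ large, and add these margins and $n^{-2}p_*$ to each representative. We obtain a nonrandom family $\Psi$ with $\log|\Psi|\le K\log^3n$ such that each $\gamma$ has a $\psi\in\Psi$ with
\[
\psi\ge\bar p_\gamma+n^{-2}p_*,\qquad\int(\psi-\bar p_\gamma)\,d\nu\le2n^{-2}.
\]
In particular, $\int\sqrt{\psi p_*}\,d\nu\le\int\sqrt{\bar p_\gamma p_*}\,d\nu+2/n$. For fixed $\psi$,
\[
E\prod_{i\in\cR}\{\psi(O_i)/p_{\cR}(O_i)\}^{1/2}\le\Big(\eta+\int\sqrt{\psi p_*}\,d\nu\Big)^n .
\]
By Markov's inequality and a union bound, eventually every $\psi\in\Psi$ satisfies
\[
\sum_{i\in\cR}\log\frac{\psi(O_i)}{p_{\cR}(O_i)}\le K\log^3n+2n\Big(\eta+\int\sqrt{\psi p_*}\,d\nu-1\Big).
\]
Each summand is at least $-2\log n$, and $\Lambda$ omits at most $2d$ regular indices. With \eqref{affinity}, we conclude that
\begin{equation}\label{upper}
\Lambda(\gamma)\le K\log^3n+2n\eta-nh^2(\gamma)\qquad\text{whenever }\|\Db\|\le n^{A'} .
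\end{equation}
Combining \eqref{lower}, Step 3 and \eqref{upper} proves the lemma.
\end{proof}

We now pass to the parameters. Put $e_n=(W_n/n)^{1/2}$, $\hat f=f_{\hat\lambda,\hat Q}$ and $\hat F=F_{\hat\lambda,\hat Q}$. For large $M$, the law of $\xb$ given $B=\{\|\wb\|\le M,\ \zeta\ge1-M\}$ satisfies (C1). Use this window with $t=-M$, and let
\[
d_n(\wb)=\sup_{y\le t}|\hat F(y-\wb^\top\hat\Db)-F_*(y)| .
\]
Lemma \ref{basic} and the Cauchy--Schwarz inequality give $E[1_Bd_n(\wb)]\le Ke_n$, where the expectation is over a new $(\wb,\zeta)$.

Choose $m$ with $\hat F(m)=F_*(t-1)$, and write $m+\wb^\top\hat\Db-(t-1)=\wb^\top\bm v$. The last $p$ coordinates of $\bm v$ are $\hat\betab-\betab^*$. Evaluate the difference in $d_n$ at the point of $[t-2,t]$ nearest to $t-1+\wb^\top\bm v$. Since $\hat F$ is monotone and $f_*\ge c$ on that interval, $d_n(\wb)\ge c\min(1,|\wb^\top\bm v|)$. By (C1) on $B$ and compactness of the unit sphere,
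\[
E[1_B\min(1,|\wb^\top\bm v|)]\ge c\min(1,\|\bm v\|).
\]
Thus eventually
\begin{equation}\label{slope}
\|\hat\betab-\betab^*\|\le Ke_n .
\end{equation}

Finally, take any $t<\tau$ and a window for it. Choose a value of $\wb$ on the window at which the inner integral in $h^2(\hat\gamma)$ is at most its average over the window. With $\mu_n=\wb^\top\hat\Db$, Lemma \ref{basic} and \eqref{slope} give
\begin{equation}\label{oned}
\int_{-\infty}^t\{\hat f(y-\mu_n)^{1/2}-f_*(y)^{1/2}\}^2dy\le Ke_n^2,\qquad|\mu_n-(\hat b_0-b_0^*)|\le Ke_n .
\end{equation}
Hence $D_t(\mu_n,\hat\lambda,\hat Q)\le Ke_n\to0$. Under the first alternative of (C4), condition (C2) forces $Q^*([\ell,\infty))=1$, and any $t<\tau$ will do. Under the second, use the $t$ that it provides. Theorem \ref{thm1}(i) completes the proof. \qed

\section*{Appendix C: Proof of Theorem \ref{thm3}}

Apply Appendix B with $A=\max(1,1/\kappa)$. The two alternatives in the theorem imply (C3a) and (C3b), respectively. Markov's inequality gives $\eta=O(n^{-1}\log^2n)$, and the moment condition gives $M_n=O(\log n)$ almost surely. In case (a), $V_n=O(\log^3n)$ by assumption. In case (b), the strong law gives $V_n=O(n\rho_n)=O(\log^2n)$. Thus $e_n=O(a_n)$. Part (i) is now \eqref{slope}. Part (ii) follows from \eqref{oned} with $0<t<\tau$, Theorem \ref{thm2} and Theorem \ref{thm1}(ii).

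For part (iii), use \eqref{oned}, with $t>0$ if $\tau>0$. Put $N=1/a_n$, $g(r)=\min(r^-,N)$ and $\varrho(\alpha)=2\sin\alpha/(1-\sin\alpha)$. The polar form gives $EU^-=(1-\sin\alpha^*)/\sqrt{2\pi}$, so
\[
\beta_0^*=b_0^*+\varrho(\alpha^*)E\epsilon^- .
\]
Thus the intercept can be recovered from the left half of the error law. Let $\hat E$ denote expectation when $\sigma\sim\hat Q$ and $U\sim k_{\hat\lambda}$. For every $s>0$,
\[
|\min(s,N)\hat EU^--\hat Eg(sU)|\le\min(s,N)^2/N\le K\hat Eg(sU)^2/N .
\]
The first inequality uses $\hat EU^2=1$. The second holds because $\hat\lambda$ is bounded, so the fitted probability of $U<-1$ is bounded away from zero. Integrating over $\hat Q$ gives
\[
\hat\beta_0=\hat b_0+\varrho(\hat\alpha)\hat Eg(\epsilon)+O\{a_n\hat Eg(\epsilon)^2\}.
\]

Let $v_n=1+E\min(|\epsilon|,N)^2$. Write $\hat Eg(\epsilon)^j=\int g(y-\mu_n)^j\hat f(y-\mu_n)\,dy$ and split the integral at $t$. On $y>t$, the function $g(y-\mu_n)$ is bounded uniformly in $n$. On $y\le t$, use \eqref{oned}, $g\le N$ and the inequality $u\le2v+2(\sqrt u-\sqrt v)^2$. This gives $\hat Eg(\epsilon)^2=O(v_n)$.

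By the Cauchy--Schwarz inequality and \eqref{oned}, the range $y\le t$ contributes $O(a_nv_n^{1/2})$ to $\hat Eg(\epsilon)-Eg(\epsilon-\mu_n)$. The contribution $\omega_n$ of $y>t$ tends to zero by weak convergence of the fitted error law, and it is eventually zero if $t>0$. Consequently,
\begin{equation}\label{expand}
\hat\beta_0=b_0^*+\mu_n+\varrho(\hat\alpha)E(\epsilon-\mu_n)^-+O\{a_nv_n+E(|\epsilon|+1-N)^++|\omega_n|\}.
\end{equation}
If $E\sigma<\infty$, the remainder tends to zero by dominated convergence, which proves consistency. If $E\sigma^2<\infty$ and $t>0$, the remainder is $O(a_n)$. Outside the normal case, part (ii) then gives the rate.

In the normal case, rescale so that $f_*=\phi$. Part (ii) gives $\mu_n^3=O(a_n)$. By \eqref{deriv} and \eqref{oned},
\[
\hat\alpha=\pi\{1/2-\Phi(\mu_n)\}+O(a_n)=-\sqrt{\pi/2}\,\mu_n+O(a_n).
\]
Therefore
\[
\varrho(\hat\alpha)=-\sqrt{2\pi}\,\mu_n+\pi\mu_n^2+O(a_n),\qquad E(\epsilon-\mu_n)^-=\frac1{\sqrt{2\pi}}+\frac{\mu_n}2+O(\mu_n^2).
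\]
The quadratic terms cancel in the product, which equals $-\mu_n+O(a_n)$. Since $\beta_0^*=b_0^*$ here, \eqref{expand} gives the result. \qed

\section*{Appendix D: Proof of Theorem \ref{thm4}}

\emph{Part (i).} Choose $a>0$ with $\log(1/\ell_n)\ge a^2n$ along a subsequence. Let $x$ be Bernoulli$(1/2)$, $\bb^*=\bm0$ and $\epsilon\sim N(0,1)$. Let $\log C=\infty$ if $x=0$ and $\log C=-a$ if $x=1$. In Appendix B take $\rho_n=0$ and $J=\emptyset$. All indices are regular for large $n$, and Step 1, \eqref{pmin} and \eqref{upper} do not use (C3).

If $\|\bb\|\le a/2$, every uncensored residual with $x_i=1$ has absolute value at least $a/4$. Eventually all gaps between the $U_i$ exceed $2n^{-5}$, so $I(\bb)$ contains at most one index with $x_i=0$. Hence every $\gamma$ that respects the floor and has $\|\bb\|\le a/2$ satisfies
\[
\cL_n(\gamma)-\cL_n(\gamma^*)\le\log(1/\ell_n)+K\log^3n .
\]

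Now choose $\bb^\circ\to(0,-a)^\top$ that interpolates one uncensored observation from each group. Take $\lambda=0$ and $Q=(1-1/n)H_1+n^{-1}H_{\ell_n}$. In the unit-variance normal model, the Kullback--Leibler divergence from the truth to $(0,-a)^\top$ is at most its uncensored value $a^2/4$. By the uniform strong law in that model, this competitor exceeds $\cL_n(\gamma^*)$ by at least $2\log(1/\ell_n)-na^2/4-o(n)$. Along the subsequence, every MLE therefore eventually has $\|\hat\bb\|>a/2$.

\medskip
\emph{Part (ii).} Let $\pi_k$, $k\ge1$, be probabilities proportional to $2^{-3^k}$. Put $n_k=\lfloor\pi_k^{-2}\rfloor$, $s_1=1$ and $s_k=(2s_{k-1})^{n_k^2}$. Let $x$ and $\sigma$ independently equal $s_k$ with probability $\pi_k$. Take $\bb^*=(0,1)^\top$, $\lambda^*=0$ and $C=1$. At $n=n_k$, the following hold together with probability bounded away from zero as $k\to\infty$:
\begin{itemize}
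\item no $x_i$ or $\sigma_i$ exceeds $s_k$, and $n^{-3}\le|U_i|\le n$ for all $i$;
\item exactly one index $i_0$ has $x_{i_0}=\sigma_{i_0}=s_k$, and $U_{i_0}\in[-3,-2]$.
\end{itemize}
On this event $i_0$ is uncensored, while every other observation with $x_i=s_k$ is censored. Let $m$ be the number of uncensored $i\ne i_0$ with $\sigma_i=s_k$. If $\|\Db\|\le1/2$, the residuals at these $m$ indices and at $i_0$ are at least $s_k/(2n^3)$ in absolute value. All other likelihood factors are at most one, so
\[
\cL_n(\gamma)\le-(m+1)\log s_k+Kn\log n .
\]

Compare this with $\bb=(0,Z_{i_0}/s_k)^\top$, $\lambda=0$ and $Q=(H_{4ns_{k-1}}+H_{4ns_k})/2$. All residuals are now at most $4ns_k$ in absolute value. Apart from the $m$ indices above, the uncensored ones are at most $4ns_{k-1}$. The log-likelihood is thus at least $-m\log s_k-Kn\log(2ns_{k-1})$. Since $\log s_k=n^2\log(2s_{k-1})$, every MLE has $\|\hat\Db\|>1/2$ on this event for large $k$.

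\medskip
\emph{Part (iii).} Let $a=\pi/2-\arctan\lambda^*$, and let $\Theta$ be uniform on $(0,a)$. Write $(1-v^2)^{-1/2}=\sum_jc_jv^{2j}$, where $c_j>0$. Substituting $v=\sin\theta$ gives, for $s\ge0$,
\[
E\sin^s\Theta=\frac{\sin^sa}{s+1}\,\frac{G(s)}{G(0)},\qquad G(s)=\sum_{j\ge0}c_j(\sin a)^{2j}\frac{s+1}{s+1+2j}.
\]
The function $G$ is a positive Bernstein function. The reciprocal of such a function is completely monotone, and hence is a Laplace transform \citep[Chapters 1 and 3]{ssv}. So there is a positive random variable $V$ with $EV^s=G(0)/\{G(s)\sin^sa\}$.

Let $X^2\sim\chi_3^2$, take $V,X,R,\Theta$ independent, and let $Q^*$ be the law of $VX$. The duplication formula gives $E(RX)^s=\Gamma(s+2)$. Therefore $E(VXR\sin\Theta)^s=\Gamma(s+1)$, and this product is standard exponential. By \eqref{polar}, $F_*(y)=(a/\pi)e^y$ for $y\le0$.

On that half-line, $F_*$ coincides with the distribution function of a standard Laplace variable centered at $\log\{\pi/(2a)\}>0$. The Laplace law is a Gaussian scale mixture. When $\tau\le0$, the two models thus give the same law of $O$, although their locations and slants differ. \qed

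\end{document}
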